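# A Dichotomy for Size Bounds of CQs Under Degree Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the polymatroid bound on the output size of a conjunctive query equals the entropic bound. We group queries by their *shape*, which records the output variables, the left-hand sides of size at least two of the degree constraints and, for acyclic constraints, a topological order. Further projected variables, and constraints with at most one variable on the left, may be added subject to this order. We classify all shapes, with and without the order, by means of four forbidden patterns on four variables. If a shape meets our criterion, then for all its queries the polymatroid bound equals the entropic bound, is attained up to a query-dependent constant when finite, and is computable in polynomial time. Otherwise, some query of the shape has a polynomial gap, and computing the polymatroid bound for the shape is as hard as for arbitrary queries.

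## 1 Introduction

Worst-case bounds on the size of query results serve both as cardinality estimates and as targets for join algorithms. If only the sizes of the input relations are known, the AGM bound is tight [5]. For functional dependencies (FDs), and more generally degree constraints, there are two candidates. The entropic bound is asymptotically tight [4, 7], but it optimizes over a set whose closure has an undecidable membership problem [16]. The polymatroid bound [4, 8] is the value of an exponentially large linear program and governs the runtime of the PANDA algorithm, but it can be too large by a polynomial factor [4]. Related separations are known for width measures [10].

Two general reasons for the bounds to agree have been found. The first is that all constraints are *simple*, i.e., have at most one variable on the left-hand side [1, 2, 15]. The second is that the constraints are acyclic and the query has no projections [14]. In both cases the bound is computable in polynomial time [9, 14]. Mengel and Romashchenko [13] showed that the second reason does not survive projections. They also showed that the bounds do agree under acyclic FDs if the output variables form a prefix of a topological order. This leaves open where the boundary lies.

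Their counterexample suggests how to ask this question. They make a cyclic instance acyclic by changing the right-hand sides of its FDs and adding unary FDs, while the *composite* left-hand sides, those with at least two variables, stay the same. We therefore fix the composite left-hand sides and the output variables, with or without an order on them, and ask whether the bounds agree however the rest of the instance is chosen.

We answer this question for every such choice (Theorem 3). The obstructions are four set systems on four variables:
$$\{AB,CD\},\quad \{AB,ACD,BCD\},\quad \{ABC,ABD,ACD,BCD\},\quad \{AB,AC,AD,BCD\}.$$
Without an order, the bounds always agree exactly if none of these occurs among the output set and the left-hand sides not containing it. For acyclic constraints with a given order, they always agree exactly if both of the following hold:

- every left-hand side that precedes two output variables contains at most one projected variable;
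- no obstruction occurs on the projected variables of the left-hand sides that precede an output variable.

The positive half contains the three tight cases above. It also covers, for example, acyclic constraints with at most one projected variable in each left-hand side, wherever the outputs are placed. Some of the new cases need worst-case databases that use modular addition.

The negative half shows that a single FD with a binary left-hand side, together with acyclic simple constraints and two output variables, already produces a gap. It also makes the polymatroid bound as hard to compute as in general. Im, Moseley, Ngo and Pruhs [9] proved such relative hardness for classes with unboundedly many composite left-hand sides, and asked for further tractable classes.

**Techniques.** For tightness, we slice a polymatroid along a chain of sets, as in [1, 3, 14]. The new step is to take slices that are two variables thick and treat each as a metric space. We map this space to a tree, the classical tight span of three points [6], and read a database off the tree. For the gap, we show that each obstruction forces a projective grid to be nondegenerate, and use the grid to simulate arbitrarily many composite left-hand sides. Such encodings go back to von Staudt; see [16] for a use in information theory. As in [4, 13], the gap ultimately comes from the Vámos polymatroid and the Zhang–Yeung inequality.

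## 2 Preliminaries

#### Conjunctive Queries

We consider conjunctive queries (CQs) $Q$ with a set $\mathcal Y$ of $n$ variables and a nonempty set $\mathcal X\subseteq\mathcal Y$ of *outputs*. The other variables are *projected*. We write unions by juxtaposition.

A *degree constraint* $(V\mid W)\le c$ has a *head* $V$, a *body* $W$ disjoint from $V$, and a *value* $c\ge0$. It is covered by an atom containing $VW$. It says that in the relation of this atom, every assignment to $W$ has at most $2^c$ extensions to $V$. Cardinality constraints are the case $W=\emptyset$, and FDs are the case $c=0$. A body is *composite* if $|W|\ge2$; otherwise the constraint is *simple*.

The atoms play no further role, so an *instance* is a triple $(\mathcal Y,\mathcal X,\Delta)$ with $\Delta$ a finite set of constraints. In computational statements, values are rational and given in binary. We write $s\Delta$ for $\Delta$ with all values multiplied by $s$.

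#### Polymatroids and Entropy

A *polymatroid* is a monotone submodular set function $h$ with $h(\emptyset)=0$. Put $h(V\mid W)=h(VW)-h(W)$. The function $h$ is *entropic* if it gives the joint entropies of random variables with finite domains. Entropic functions are polymatroids, and by Zhang and Yeung [17] they satisfy
$$\begin{aligned}&2h(a)+2h(b)+h(c)+h(cd)+4h(abc)+h(abd)\\&\qquad\le 3h(ab)+3h(ac)+3h(bc)+h(ad)+h(bd).\end{aligned}\tag{ZY}$$
Averaging over the values of a variable $e$ shows that $h(\cdot\mid e)$ then satisfies (ZY) as well.

We use three standard operations that preserve polymatroids [11, 12]. *Truncation* replaces $g$ by $\min\{g,t\}$ for some $t\ge0$. Adding a *copy* $z$ of a set $U$ means putting $g(Sz)=g(SU)$. A *principal extension* puts $g(Sz)=\min\{g(S)+t,\,g(SU)\}$. If $g\le2$ and $\delta\ge0$, it follows that
$$g(Sz)=\min\{g(S)+1,\ g(SU)+\delta,\ 2\}\tag{1}$$
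extends $g$ to a polymatroid. Indeed, add an independent element $z_0$ of value $\delta$, extend principally on $Uz_0$, truncate, and delete $z_0$.

#### Size Bounds

A set function *satisfies* $\Delta$ if $h(V\mid W)\le c$ for all constraints. The *polymatroid bound* $\mathrm{pb}(\mathcal X,\Delta)$ is the supremum of $h(\mathcal X)$ over the polymatroids satisfying $\Delta$. The *entropic bound* $\mathrm{eb}(\mathcal X,\Delta)$ is the supremum over the entropic ones. Every database $D$ that obeys $\Delta$ has $\log|Q(D)|\le\mathrm{eb}\le\mathrm{pb}$ [4, 8]. The *threshold problem* asks whether $\mathrm{pb}(\mathcal X,\Delta)\ge t$ for a given instance and rational $t>0$.

#### Shapes and Patterns

**Definition 1.** An *unordered shape* $(\mathcal X,\mathcal B)$ consists of a set of outputs and a finite family of composite bodies. The variables occurring in them are *named*. An instance *has this shape* if it contains the named variables, its output set is $\mathcal X$, and all its composite bodies belong to $\mathcal B$.

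An *ordered shape* also specifies a linear order on the named variables. For its instances we also require that the order extends to $\mathcal Y$ so that, in each constraint, all body variables precede all head variables.

Every instance has an unordered shape, and the acyclic instances are those with an ordered shape. The four *patterns* are
$$\mathcal P_1=\{12,34\},\quad \mathcal P_2=\{12,134,234\},\quad \mathcal P_3=\{123,124,134,234\},\quad \mathcal P_4=\{12,13,14,234\}.$$
A family $\mathcal F$ *contains* $\mathcal P$ *on* distinct variables $(t_1,t_2,t_3,t_4)$ if for each $I\in\mathcal P$ some $W_I\in\mathcal F$ has $\{i: t_i\in W_I\}=I$. It is *pattern-free* if it contains none of the four. Note that $\mathcal F$ avoids $\mathcal P_1$ if and only if
$$|W\setminus W'|\le1\quad\text{or}\quad|W'\setminus W|\le1\qquad\text{for all }W,W'\in\mathcal F.\tag{2}$$

**Definition 2.** An unordered shape is *good* if $\{\mathcal X\}\cup\{W\in\mathcal B:\mathcal X\not\subseteq W\}$ is pattern-free. An ordered shape is *good* if

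- **(G1)** every $W\in\mathcal B$ that precedes two outputs has $|W\setminus\mathcal X|\le1$, and
- **(G2)** the family $\{W\setminus\mathcal X: W\in\mathcal B\text{ precedes some output}\}$ is pattern-free.

Here $W$ *precedes* a variable if all its elements come strictly before it.

**Theorem 3.** Consider an ordered or unordered shape.

**(a)** If it is good, then all its instances have $\mathrm{eb}=\mathrm{pb}$. This value is computable in time polynomial in the instance and the shape. If it is finite, some database obeying the constraints has $|Q(D)|\ge2^{\mathrm{pb}-O(n^2)}$.

**(b)** If it is not good, then it has an instance $(\mathcal Y,\mathcal X,\Delta)$ with values in $\frac14\mathbb N$ such that, for some $\varepsilon>0$ and all $s>0$,
$$\mathrm{eb}(\mathcal X,s\Delta)\le(4-\varepsilon)s\qquad\text{and}\qquad\mathrm{pb}(\mathcal X,s\Delta)=4s.$$
Moreover, the general threshold problem has a polynomial-time many-one reduction to the threshold problem for instances of this shape.

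Taking $s=4\log N$ in (b) gives integer degree bounds and a gap polynomial in $N$. We prove (b) in Section 3 and (a) in Section 4.

## 3 Shapes With a Gap

After a small example, we locate a pattern relative to the outputs (Section 3.2). We then introduce an auxiliary feasibility problem (Section 3.3) and simulate it within the shape (Sections 3.4–3.6).

### 3.1 A first example

**Example 4.** Take projected variables $A,B,L,M$ and outputs $C,D$. Require $h(S)\le3$ for the five sets $S=ACL,\,ADM,\,BLM,\,DL,\,CM$, and
$$h(CD\mid AB)\le0,\qquad h(CD\mid L)\le2,\qquad h(CD\mid M)\le2.$$
These constraints are acyclic and have one composite body. We claim that $\mathrm{pb}\ge4$ and $\mathrm{eb}\le4-\frac2{61}$.

Give singletons the value 2, larger subsets of the five sets the value 3, and all other nonempty sets the value 4. This is a polymatroid because the five sets pairwise share at most one variable. It satisfies the constraints, so $\mathrm{pb}\ge4$.

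Now let $h$ be entropic and feasible, with $h(CD)=4-\varepsilon$. Then $h(L),h(M)\ge2-\varepsilon$, and
$$h(CL)\ge h(CDL)+h(L)-h(DL)\ge3-2\varepsilon.$$
In the same way, $h(AM)\ge h(ABM)+h(M)-h(BM)\ge3-2\varepsilon$. Hence $h(A\mid CL)$ and $h(D\mid AM)$ are at most $2\varepsilon$, which gives $h(CLM)\ge4-5\varepsilon$. By symmetry $h(DLM)\ge4-5\varepsilon$, and we may assume $h(C)\ge2-\varepsilon/2$. Inequality (ZY) for $(L,M,C,D)$ now yields $34-\frac{61}2\varepsilon\le33$.

### 3.2 Locating the pattern

A *labeling* of a shape for a pattern $\mathcal P$ consists of a map $\lambda$ from the named variables to $\{1,2,3,4,\bot,\top\}$ and sets $W_I\in\mathcal B\cup\{\mathcal X\}$ for $I\in\mathcal P$, such that:

- **(L1)** $\lambda(W_I)\setminus\{\bot\}=I$ for all $I\in\mathcal P$.
- **(L2)** $\lambda(\mathcal X)$ contains $\top$, or includes a member of $\mathcal P$, or $\mathcal P=\mathcal P_1$ and it includes $\{1,3\}$.
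- **(L3)** If the shape is ordered, each $W_I\neq\mathcal X$ precedes all outputs not labeled $\bot$.

**Lemma 5.** Every shape that is not good has a labeling.

*Proof.* We always label $t_i$ by $i$, and variables not mentioned by $\bot$.

Suppose the shape is ordered. If $W$ violates (G1), take projected variables $t_1,t_2\in W$, outputs $t_3,t_4$ after $W$, and $W_{12}=W$, $W_{34}=\mathcal X$. If (G2) fails, take the pattern it provides and label the last output $\top$.

Suppose the shape is unordered. Take a pattern of least index in the family of Definition 2. If $\mathcal X$ is one of the $W_I$, we are done. If some output lies in no $W_I$, we label it $\top$. So assume that every output lies in some $W_I$ and that every $W_I$ misses an output.

*Pattern $\mathcal P_1$.* Both $W_{12}\setminus W_{34}$ and $W_{34}\setminus W_{12}$ contain outputs. We choose the $t_i$ so that $t_1$ and $t_3$ are outputs. In the remaining cases, (2) holds.

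*Pattern $\mathcal P_2$.* By (2), $W_{12}\setminus W_{134}=\{t_2\}$ and $W_{12}\setminus W_{234}=\{t_1\}$. By (2) and symmetry, we may assume $W_{134}\setminus W_{234}=\{t_1\}$. So the output missed by $W_{234}$ is $t_1$. An output missed by $W_{134}$ is $t_2$ or lies only in $W_{234}$. We label it 2.

*Pattern $\mathcal P_3$.* Write $W_i$ for the member missing $t_i$, and put $J(y)=\{i:y\notin W_i\}$ for outputs $y$. These sets have size at most 3 and cover $\{1,2,3,4\}$. None has size 2: if, say, $J(y)=\{1,2\}$, then $W_1,W_3,W_4$ form $\mathcal P_2$ on $(t_3,t_4,t_1,y)$. Label each output with $J(y)=\{i\}$ by $i$. This suffices unless some output $y$ has, say, $J(y)=\{1,2,3\}$.

In that case take an output $y'$ with $4\in J(y')$. If $y'$ lay in only one set $W_i$, then $W_i$ and $W_4$ would violate (2). So $J(y')=\{4\}$. Moreover, $t_2$ or $t_3$ is an output, since otherwise $\mathcal X,W_4,W_1$ form $\mathcal P_2$ on $(y,y',t_2,t_3)$. Labeling $y$ by 1 puts three numbers into $\lambda(\mathcal X)$.

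*Pattern $\mathcal P_4$.* By (2), $W_{1i}\setminus W_{234}=\{t_1\}$ for $i=2,3,4$. So $t_1$ is an output, and an output $y$ missed by $W_{12}$ lies in $W_{234}$. If $y\in W_{13}\cap W_{14}$, then $W_{12},W_{13},W_{234}$ form $\mathcal P_2$ on $(t_1,t_2,t_3,y)$. So by symmetry $y\notin W_{14}$, and we label $y$ by 3. ∎

### 3.3 Pair systems

A *pair system* on a finite set $E$ consists of upper bounds $f(S)\le c_S$, including $f(E)\le1$, and lower bounds $f(u_jv_j)\ge b_j$ for $j=1,\dots,k$. Here $k\ge1$, the elements $u_j,v_j\in E$ may coincide, $c_S\ge0$, and $0\le b_j\le1$. A *solution* is a polymatroid $f$ on $E$ that meets all bounds. In the next two proofs we multiply all numbers by 4.

**Lemma 6.** There is a solvable pair system with numbers in $\frac14\mathbb N$ all of whose solutions violate (ZY) on four fixed elements.

*Proof.* Let $E=\{a,b,c,d,e\}$ and require
$$f(E)\le4,\qquad f(abe),f(ac),f(ad),f(bc),f(bd)\le3,$$
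$$f(a),f(b),f(c)\ge2,\qquad f(ab)\ge3,\qquad f(cd),f(ce),f(de)\ge4.$$
The Vámos polymatroid on $a,b,c,d$ has value 2 on singletons, 3 on pairs other than $cd$, and 4 on the other nonempty sets. With $e$ a copy of $ab$, it is a solution.

Every solution has $f(e\mid ab)=0$ and hence $f(abc),f(abd)\ge4$. So the left side of (ZY) is at least 34, and the right side is at most 33. ∎

**Lemma 7.** The threshold problem reduces in polynomial time to solvability of pair systems.

*Proof.* Scale the threshold to 1. We first shrink the bodies, in the spirit of [9]. For a set $\{w_1,\dots,w_l\}$, put $y_1=w_1$ and add new variables $y_i$ with FDs $y_{i-1}w_i\to y_i$. The set determines $y_l$, and $y_l$ may be a copy of it. So we can replace each original nonempty body, and also $\mathcal X$, by one variable. Now all bodies have size at most two. By truncation, the question is whether some polymatroid $h$ satisfies the constraints with $h(o)=h(\mathcal Y)=1$, where $o$ is the single output.

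Keep the cardinality constraints as upper bounds. For every other constraint $(V\mid uv)\le c$, possibly with $u=v$, introduce four new elements $z,z',u^+,v^+$ and require
$$f(uzu^+)\le2\le f(uz),\qquad f(vz'v^+)\le2\le f(vz'),$$
$$f(u^+v^+)\ge3,\qquad f(Vuvzz')\le3+c.$$
Let $Z$ consist of all the elements $z,z'$ and one more element $\kappa$. Require also $f(\mathcal Y)\le1$, $f(Z)\le3$, $f(o\kappa)\ge4$ and $f(E)\le4$.

In a solution, these last bounds give $f(o)=1$ and $f(\mathcal YZ)=f(\mathcal Y)+f(Z)$. By submodularity, $f(SS')=f(S)+f(S')$ for all $S\subseteq\mathcal Y$ and $S'\subseteq Z$. Since $f(uvzz')\ge f(u^+v^+)\ge3$, we get $f(V\mid uv)=f(V\mid uvzz')\le c$.

Conversely, given $h$, represent the elements of $Z$ by the intervals
$$\kappa=[0,3],\qquad z=[0,\,2-h(u)],\qquad z'=[1+h(v)-h(uv),\,3-h(uv)].$$
The length of the union is a polymatroid on $Z$. Its values on $z$, $z'$ and $zz'$ are $2-h(u)$, $2-h(v)$ and $3-h(uv)$. Take its direct sum with $h$, and let $u^+,v^+$ be copies of $uz,vz'$. This is a solution. ∎

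### 3.4 Constructing the instance

**Proposition 8.** Given a shape with a labeling and a pair system, one can construct in polynomial time an instance of that shape with the following properties. Its variables include $E$ and a variable $e_0$, and its constraints include $h(\mathcal Y)\le4$. Moreover:

1. If the pair system is solvable, then some polymatroid satisfying the constraints has $h(\mathcal X)=4$.
2. For every such polymatroid $h$, the function $h(\cdot\mid e_0)$ on $E$ solves the pair system.

The *points* are the *grid points* $\{0,\dots,4k\}^2$ and four further elements $\mathsf x,\mathsf y,\mathsf d,\mathsf m$. A *grid line* is a row together with $\mathsf x$, a column together with $\mathsf y$, or a diagonal of slope 1 together with $\mathsf d$. The added point is its *direction*. The point $(i,j)$ lies in column $i$ and row $j$.

With one more element $\Lambda$, which is not a point, the *lines* are the grid lines and the two sets
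$$L_\infty=\{\mathsf x,\mathsf y,\mathsf d,\mathsf m,\Lambda\},\qquad L_{\mathsf m}=\{\mathsf m,(2,0),(0,1)\}.$$
For $j=1,\dots,k$, put $p_j=(2j,4j)$ and $q_j=(2j+1,4j)$. Among these $2k$ points, only the pairs $p_j,q_j$ share a grid line. The *terminals* depend on the pattern $\mathcal P$ of the labeling:

| | $T_1$ | $T_2$ | $T_3$ | $T_4$ |
|---|---|---|---|---|
| $\mathcal P_1$ | $\Lambda$ | $(1,1)$ | $(1,0)$ | $(0,1)$ |
| $\mathcal P_2,\mathcal P_3$ | $(1,0)$ | $(0,1)$ | $\mathsf x$ | $\mathsf y$ |
| $\mathcal P_4$ | $\Lambda$ | $(0,0)$ | $(1,0)$ | $(1,1)$ |

Write $T_I=\{T_i:i\in I\}$. Let $\Omega$ consist of $E$, $e_0$, $\Lambda$ and the points. We add $\Omega$ to the named variables as new projected variables. Let $\mathcal X'$ be the set of outputs not labeled $\bot$. The constraints are:

- **(C1)** $h(\mathcal Y)\le4$, $h(\ell)\le3$ for every line $\ell$, and $h(\mathcal X\mid p)\le2$ for every point $p$.
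- **(C2)** $h(e_0\mathsf m)\le3$ and $h(\mathcal X\mid e_0)\le1$.
- **(C3)** $h(Se_0)\le3+c_S$ for each upper bound. For each $j$, $h(p_j\mid u_j)\le1-b_j$ and $h(q_j\mid v_j)\le0$.
- **(C4)** $h(z)\le0$ for named $z$ with label $\bot$, and $h(z\mid T_i)\le0$ for named $z$ with label $i$.
- **(C5)** $h(\mathcal X'\setminus W_I\mid W_I)\le0$ for each $W_I\ne\mathcal X$.

Only (C5) has composite bodies. In the ordered case, we put $E$ first, then the rest of $\Omega$, then the named variables. By (L3), the instance has the required shape.

### 3.5 The polymatroid

We prove Part 1 of Proposition 8. Let $f$ be a solution. We first build a polymatroid $g\le2$ on $\Omega$.

- For nonempty $S\subseteq Ee_0$, put $g(S)=1+f(S\setminus\{e_0\})$.
- For each $j$, use (1) to add $p_j$ with $U=\{u_j\}$ and $\delta=1-b_j$. Then add $q_j$ with $U=\{v_j\}$ and $\delta=0$.
- Use (1) with $U=\emptyset$ and $\delta=1$ to add $\mathsf x$ and all remaining grid points except $(2,0)$.
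- Let $\mathsf y,\mathsf d,\Lambda$ be copies of $\mathsf x$, let $(2,0)$ be a copy of $(0,1)$, and let $\mathsf m$ be a copy of $\emptyset$.

Every point other than $\mathsf m$ has value 1. Any two distinct points on a grid line have joint value 2. For $p_j,q_j$, this follows from
$$g(p_jv_j)=\min\{g(v_j)+1,\ g(u_jv_j)+1-b_j,\ 2\}=2.$$
For all other such pairs, it follows from the last two steps.

Call a set *thin* if it is a nonempty subset of a grid line. Put $r(\emptyset)=0$, and for $S\neq\emptyset$ put
$$r(S)=\begin{cases}g(S)+1&\text{if $S$ is thin,}\\ g(S)+2&\text{otherwise.}\end{cases}$$
This function is monotone and takes values in $[2,4]$ on nonempty sets. For submodularity, let $S,S'$ be incomparable. If they are disjoint, then $r(S)+r(S')\ge4\ge r(SS')$. So assume they intersect.

If at most one of them is thin, the inequality follows from that for $g$, because nonempty subsets of thin sets are thin. If both are thin, then $r(S)=r(S')=3$. If they share one point, then $r(SS')+r(S\cap S')\le4+2$. If they share more, they lie on the same grid line and all four values are 3. So $r$ is a polymatroid.

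Points have $r$-value 2. Lines, $e_0$ and $e_0\mathsf m$ have value 3. Constraints (C3) hold by construction. For $I\in\mathcal P$, and for $I=\{1,3\}$ if $\mathcal P=\mathcal P_1$, the set $T_I$ is not thin and has $g(T_I)=2$. Hence $r(T_I)=4$.

Finally, add each named variable as a copy of $\emptyset$, $T_i$ or $\Omega$, according to whether its label is $\bot$, $i$ or $\top$. Then (L1) gives $r(W_I)=4$, and (L2) gives $r(\mathcal X)=4$. All constraints follow. ∎

### 3.6 Recovering a solution

We prove Part 2. Let $h$ satisfy the constraints with $h(\mathcal X)=4$. Say that a set *spans* if its value is 4. By (C1), $h(p)\ge2$ for every point $p$. By (L1), (C4) and (C5), $h(T_I)\ge h(W_I)\ge h(\mathcal X)$. So $T_I$ spans for all $I\in\mathcal P$.

Borrowing a word from constructive geometry, call points $p,q$ *apart* if $h(pq)\ge3$. Call a grid point or grid line *finite* if it spans together with $L_\infty$. A grid line through a finite point is finite. We use four rules, in which $\ell,\ell'$ are lines.

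- **(R1)** If $\ell p$ spans, then the point $p$ is apart from every point $q\in\ell$. Indeed, $h(pq)\ge h(\ell p)+h(q)-h(\ell)\ge3$.
- **(R2)** If $p,q\in\ell$ are apart, then $h(\ell\mid pq)=0$.
- **(R3)** If $\ell\ell'$ spans and a point $p\in\ell$ is apart from a common point of $\ell$ and $\ell'$, then $\ell'p$ spans. This follows from (R2).
- **(R4)** If finite grid lines $\ell,\ell'$ meet in a grid point $o$ and their directions are apart, then $o$ is finite. Indeed, (R3) for $L_\infty,\ell'$ and (R1) show that the direction of $\ell$ is apart from $o$. Now apply (R3) to $\ell,L_\infty$.

*Claim 1: The points $(0,0),(1,0),(1,1)$ are finite, and together they span.*

For $\mathcal P_4$ this is immediate.

Consider $\mathcal P_3$, where any three of $(1,0),(0,1),\mathsf x,\mathsf y$ span. Then $(1,0)$ and $(0,1)$ are finite. Row 0 spans together with $\mathsf y$, so $\mathsf x$ and $\mathsf y$ are apart. By (R4), $(0,0)$ and $(1,1)$ are finite, and hence apart from $\mathsf x$ and $\mathsf y$. Columns 0 and 1 together span, so $(0,0)$ is apart from $(1,0)$ by (R3) and (R1). Rows 0 and 1 together span, so row 0 spans with $(1,1)$ by (R3). Now (R2) gives the claim.

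The conditions for $\mathcal P_2$ imply those for $\mathcal P_3$.

For $\mathcal P_1$, the point $(1,1)$ is finite, so it is apart from $\mathsf x$. Column 0 spans with $(1,0)$, so $(1,0)$ is apart from $\mathsf y$. By (R2), the set $\{\mathsf x,\mathsf y,(1,0)\}$ determines $(1,1)$ and then $(0,1)$, so it spans. By symmetry, so does $\{\mathsf x,\mathsf y,(0,1)\}$. Thus the conditions for $\mathcal P_2$ hold.

*Claim 2: The three directions are pairwise apart, and all grid points are finite.*

Any two sides of the triangle in Claim 1 together span and meet in a finite point. So their directions are apart by (R3) and (R1). Rows 0 and 1, columns 0 and 1, and the diagonals through $(0,0)$ and $(1,0)$ are finite. If row $i<4k$ is finite, (R4) shows in turn that $(i+1,i)$ and $(i+1,i+1)$ are finite. So all rows and columns are finite, and (R4) gives the claim.

*Claim 3: The points $p_j$ and $q_j$ are apart.*

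Suppose two grid points on a grid line $\ell$ are apart. Let $\ell_1,\ell_2$ be the grid lines through them in another direction $a$. By (R3), $\ell a$ spans, so $\ell_1\ell_2$ spans by (R2). By (R3) and (R1), all grid points of $\ell_1$ are apart from all points of $\ell_2$.

Apply this with direction $\mathsf d$ and then with $\mathsf y$. If $(i,0),(i+1,0)$ are apart and $i+2\le4k$, then so are $(i+1,1),(i+2,1)$, and hence $(i+1,l),(i+2,l)$ for all $l$. The claim follows by induction, since $(0,0),(1,0)$ are apart by Claim 1 and (R1).

*Claim 4: The set $\{p_j,q_j,\mathsf m\}$ spans.*

Rows 0 and 1 together span. By (R3), row 0 spans with $(0,1)$, and hence with $L_{\mathsf m}$. These two lines meet in $(2,0)$, which is apart from $\mathsf x$. So $\mathsf x$ is apart from $\mathsf m$ by (R3) and (R1). Applying (R3) to $L_\infty$ and a row shows that every row spans with $\mathsf m$. Claim 3 and (R2) now give the claim.

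By (C2), $h(e_0)=3$ and $h(\mathsf m\mid e_0)=0$. So $h(\cdot\mid e_0)$ meets the upper bounds by (C3). It meets the lower bounds because
$$h(u_jv_je_0)\ge h(p_jq_j\mathsf m)-h(p_j\mid u_j)-h(q_j\mid v_j)-h(\mathsf m\mid e_0)\ge3+b_j.$$
This proves Proposition 8. ∎

*Proof of Theorem 3(b).* Lemmas 5 and 7 and Proposition 8 give the reduction, with threshold 4.

For the gap, apply Proposition 8 to the system of Lemma 6. The resulting instance has $\mathrm{pb}=4$, and this bound scales linearly with the values. Let $K$ be the set of polymatroids $h$ satisfying $\Delta$ for which $h(\cdot\mid e_0)$ satisfies (ZY). This set is compact, and by Part 2 none of its members has $h(\mathcal X)=4$. So the maximum of $h(\mathcal X)$ on $K$ is $4-\varepsilon$ for some $\varepsilon>0$. If $h$ is entropic and satisfies $s\Delta$, then $h/s\in K$. ∎

## 4 The Tight Shapes

We now prove Theorem 3(a). We show that pattern-free families can be dismantled one or two variables at a time. Each step turns a slice of a polymatroid into a pseudometric, and each pseudometric yields a database.

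### 4.1 Pattern-free families

**Lemma 9.** Let $\mathcal F$ be a nonempty pattern-free family of sets of size at least two. There are $A,B,C\in\bigcup\mathcal F$, not necessarily distinct, such that every member of $\mathcal F$ includes $\{A,B\}$ or equals $\{A,C\}$ or $\{B,C\}$.

*Proof.* If all members share a variable, take it as $A=B=C$. Otherwise, let $W_1,\dots,W_m$ be a minimal subfamily with empty intersection. Choose $t_i$ in all these sets except $W_i$. The case $m=2$ gives $\mathcal P_1$ and $m\ge4$ gives $\mathcal P_3$, so $m=3$.

A further variable $y$ in, say, $W_1\cap W_2$ would give $\mathcal P_2$ on $(t_1,t_2,t_3,y)$. So each further variable lies in at most one of the three sets. By (2), at most one of the sets has further variables. Hence there are distinct $A,B,C$ and members $\{A,C\}$, $\{B,C\}$ and $W$ with $A,B\in W$ and $C\notin W$. Choose such a configuration with $|W|$ maximal.

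Suppose a member $U$ violates the conclusion. By (2), $U$ meets both pairs. As it does not include $\{A,B\}$, it contains $C$.

If $A,B\notin U$, take $y\in U\setminus\{C\}$. Then $y\in W$ by (2), and we get $\mathcal P_4$ on $(C,A,B,y)$.

So by symmetry $A\in U$, $B\notin U$ and $|U|\ge3$. A variable $y\ne A$ in $U\cap W$ would give $\mathcal P_2$ on $(B,C,A,y)$. Hence $|U\setminus W|\ge2$, and (2) gives $W=\{A,B\}$. But then $\{A,B\},\{C,B\},U$ is a configuration that contradicts maximality. ∎

### 4.2 Parity functions

A *parity function* has the form $b(S)=\dim\sum_{v\in S}U_v$ for subspaces $U_v\subseteq\mathbb F_2^2$. Passing to the quotient by a subspace gives a parity function again, and increases no value $b(V\mid W)$.

**Lemma 10.** Let $\tau$ be a nonnegative combination of $m$ parity functions that satisfies $\Delta$. Then $\mathrm{eb}(\mathcal X,\Delta)\ge\tau(\mathcal X)$, and some database obeying $\Delta$ has at least $2^{\tau(\mathcal X)}/4^m$ answers.

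*Proof.* For a parity function $b$ and an integer $M\ge1$, define a relation $R_{b,M}$ by letting $(x,y)$ range over $\mathbb Z_M^2$. A variable $v$ takes the value $0$, $x$, $y$, $x+y$ or $(x,y)$, according to which of the five subspaces $U_v$ is. Any two of $x,y,x+y$ determine $(x,y)$. So the projection to $S$ has $M^{b(S)}$ tuples, with fibers of equal size.

Write $\tau=\sum_i\alpha_ib_i$ with $\alpha_i>0$. Take the product of the relations $R_{b_i,\lfloor2^{\alpha_i}\rfloor}$, giving each variable the tuple of its $m$ values. All degrees are at most $2^{\tau(V\mid W)}$, and the projection to $\mathcal X$ has at least $2^{\tau(\mathcal X)}/4^m$ tuples. The projections to the atoms form the database.

For the entropic bound we avoid rounding. Fix $0<\alpha'<\alpha_i$ and a large $M$, and put $\delta=\alpha'/\log M$. With probability $\delta$, draw a uniform tuple of $R_{b_i,M}$. Otherwise, give a fresh symbol to all variables with $U_v\ne0$ and the value 0 to the others. Let $H$ be the binary entropy function. The entropy of $S$ is $\alpha'b_i(S)+H(\delta)$ if $b_i(S)>0$, and 0 otherwise. For large $M$, every conditional entropy is thus at most $\alpha_ib_i(V\mid W)$. Take independent products over $i$ and let $\alpha'\to\alpha_i$. ∎

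The values $x+y$ are needed. If any two of $A,B,C$ determine the third and each has $N$ values, then addition modulo $N$ gives $N^2$ tuples. Relations in which variables merely share independent coordinates give at most $N^{3/2}$, see [3]. This instance has a good shape.

### 4.3 From polymatroids to metrics and back

Let $d$ be a pseudometric on $\mathcal Y\cup\{*\}$, where $*$ is a new base point. For sets of at most two variables, define
$$\rho_d(\emptyset)=0,\qquad\rho_d(uv)=\tfrac12\bigl(d(*,u)+d(*,v)+d(u,v)\bigr).$$
In particular $\rho_d(v)=d(*,v)$. Let $\hat\rho_d(S)$ be the maximum of $\rho_d$ over the subsets of $S$ of size at most two.

**Lemma 11.** Let $h$ be a polymatroid, $F\subseteq\mathcal Y$ and $A,B\in\mathcal Y$. Then $\sigma(S)=h(S\mid F)-h(S\mid FAB)$ is monotone. Moreover, there is a pseudometric $d$ with $\rho_d(P)\le\sigma(P)$ whenever $|P|\le2$, and equality holds if $|P|\le1$ or $P$ meets $\{A,B\}$.

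*Proof.* We have $\sigma=\alpha+\beta$, where
$$\alpha(S)=h(A\mid F)-h(A\mid FS),\qquad\beta(S)=h(B\mid FA)-h(B\mid FAS).$$
Both functions are monotone by submodularity. Read $*$ as the empty set. Let $d$ be the shortest-path distance for the nonnegative weights $w(u,v)=2\sigma(uv)-\sigma(u)-\sigma(v)$. By monotonicity,
$$w(u,v)\ge|\alpha(u)-\alpha(v)|+|\beta(u)-\beta(v)|.$$
The right side satisfies the triangle inequality, so it is also a lower bound for $d(u,v)$. This gives $d(*,v)=\sigma(v)$, and then $d\le w$ gives $\rho_d\le\sigma$.

Since $\sigma(Av)=\alpha(A)+\beta(v)$ and $\beta(A)=0$, we have
$$w(A,v)=\alpha(A)-\alpha(v)+\beta(v)\le d(A,v).$$
Hence $\rho_d(Av)=\sigma(Av)$. The same holds for $B$, because $\sigma$ and $d$ are symmetric in $A$ and $B$. ∎

**Lemma 12.** Let $d$ be a pseudometric and $A,B,C\in\mathcal Y$. There is a nonnegative combination $\tau\le\hat\rho_d$ of at most $2n+1$ parity functions such that $\tau(P)\ge\rho_d(P)$ for all singletons $P$ and all pairs $P\subseteq\{A,B,C\}$.

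*Proof.* Write $a_1,a_2,a_3$ for $A,B,C$. By the triangle inequality, there are $r_1,r_2,r_3\ge0$ with $r_i+r_j=d(a_i,a_j)$ for $i\ne j$. For $v\in\mathcal Y\cup\{*\}$, at most one of the numbers $s_i(v)=\max\{0,r_i-d(v,a_i)\}$ is positive. Let $s(v)$ be their maximum, and call an index attaining it the *leg* of $v$. Put
$$d'(u,v)=\sum_i|s_i(u)-s_i(v)|.$$

We have $d'\le d$. If $s_i(u)$ and $s_j(v)$ are positive with $i\ne j$, then
$$d'(u,v)=d(a_i,a_j)-d(u,a_i)-d(v,a_j)\le d(u,v).$$
Otherwise at most one term of the sum is nonzero, and it is at most $d(u,v)$. Also, $d'=d$ on $\{A,B,C\}$.

Assign the three one-dimensional subspaces of $\mathbb F_2^2$ to the three legs. Put $v^\pm=(d(*,v)\pm s(v))/2$. For real $t$, let $U_t(v)$ be $\mathbb F_2^2$ if $t<v^-$, the subspace of the leg of $v$ if $v^-\le t<v^+$, and $0$ otherwise. Let $D_t(R)=\dim\sum_{v\in R}U_t(v)$, and define
$$\tau(S)=\int_{\mathbb R}\bigl(D_t(S\cup\{*\})-D_t(\{*\})\bigr)\,dt.$$
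The integrand is a parity function of $S$. It changes only at the numbers $v^\pm$ and vanishes for large $|t|$. So $\tau$ has the required form.

Fix $R=S\cup\{*\}$. We have $D_t(R)\ge1$ exactly for $t<\theta_1:=\max_{v\in R}v^+$. We have $D_t(R)=2$ exactly for $t<\theta_2$, where $\theta_2$ is the largest of the numbers $v^-$ for $v\in R$ and $\min\{u^+,v^+\}$ for $u,v\in R$ on different legs. As $*^++*^-=0$, it follows that $\tau(S)=\theta_1+\theta_2$.

Put $\rho'(u,v)=\frac12(d(*,u)+d(*,v)+d'(u,v))$. On different legs this equals $u^++v^+$, and on the same leg it equals $\max\{u^++v^-,\,u^-+v^+\}$. So $\rho'\le\theta_1+\theta_2$ on $R$.

This bound is attained. Let $u^+=\theta_1$. If $\theta_2=v^-$, use the pair $u,v$. If $\theta_2$ comes from two elements on different legs, pair $u$ with one of them that is not on its leg. Therefore $\tau(S)=\max_{u,v\in R}\rho'(u,v)$, and both assertions follow from the properties of $d'$. ∎

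### 4.4 A small linear program

A *schedule* is a sequence of at most $n$ steps $(A_j,B_j,C_j,\mathcal Y_j)$, each consisting of three variables and a *scope* $\mathcal Y_j\subseteq\mathcal Y$. We put $F_j=\{A_1,B_1,\dots,A_j,B_j\}$ and require the last of these sets to be $\mathcal Y$.

A set $S$ has a *pin* $\pi_j(S)$ at step $j$ in the following cases, where $R=S\setminus F_{j-1}$:

- If $R\supseteq\{A_j,B_j\}$, the pin is $\{A_j,B_j\}$.
- Otherwise, if $|R|\le1$ or $R$ equals $\{A_j,C_j\}$ or $\{B_j,C_j\}$, the pin is $R$.

The schedule is *valid* for $(\mathcal X,\Delta)$ if at each step $j$, the set $\mathcal X$ and the bodies of all constraints whose heads meet $\mathcal Y_j$ have pins inside $\mathcal Y_j$. Given a valid schedule, consider the following program over pseudometrics $d_j$:
$$\begin{aligned}\text{maximize}\quad&\sum_j\rho_{d_j}(\pi_j(\mathcal X))\\ \text{subject to}\quad&\sum_{j:\,V\cap\mathcal Y_j\ne\emptyset}\bigl(\hat\rho_{d_j}(VW)-\rho_{d_j}(\pi_j(W))\bigr)\le c\quad\text{for each }(V\mid W)\le c\text{ in }\Delta.\end{aligned}\tag{3}$$
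With one extra unknown for each maximum, this is a linear program of polynomial size.

**Lemma 13.** The optimum of (3) is $\mathrm{pb}(\mathcal X,\Delta)$. Every feasible solution of value $t$ yields a nonnegative combination $\tau$ of $O(n^2)$ parity functions that satisfies $\Delta$ and has $\tau(\mathcal X)\ge t$.

*Proof.* Let $h$ be a polymatroid satisfying $\Delta$. Put $\sigma_j(S)=h(S\mid F_{j-1})-h(S\mid F_j)$, so that $h=\sum_j\sigma_j$. Take $d_j$ from Lemma 11. Then $\hat\rho_{d_j}\le\sigma_j$ by monotonicity.

The value $\sigma_j(S)$ depends only on $S\setminus F_{j-1}$, and it is the same for all supersets of $\{A_j,B_j\}$. So whenever $S$ has a pin,
$$\sigma_j(S)=\sigma_j(\pi_j(S))=\rho_{d_j}(\pi_j(S)).$$
Thus the objective equals $h(\mathcal X)$. Since every $\sigma_j$ is monotone, the left side of each constraint is at most $\sum_j(\sigma_j(VW)-\sigma_j(W))=h(V\mid W)$.

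Conversely, let $(d_j)$ be feasible with value $t$. Take $\tau_j$ from Lemma 12 for $d_j,A_j,B_j,C_j$, and put $\tau(S)=\sum_j\tau_j(S\cap\mathcal Y_j)$. Restricting to a scope only replaces some subspaces by 0, so $\tau$ is a combination of parity functions.

If $S$ has a pin inside $\mathcal Y_j$, then $\tau_j(S\cap\mathcal Y_j)\ge\rho_{d_j}(\pi_j(S))$. This gives $\tau(\mathcal X)\ge t$. Step $j$ contributes 0 to $\tau(V\mid W)$ if $V\cap\mathcal Y_j=\emptyset$, and at most its term in (3) otherwise. So $\tau$ is a polymatroid satisfying $\Delta$. ∎

*Proof of Theorem 3(a).* Given a pattern-free family $\mathcal F$, we can continue a schedule greedily so that all members of $\mathcal F$ have pins at all further steps. At step $j$, consider the sets $S\setminus F_{j-1}$ of size at least two, for $S\in\mathcal F$. They form a pattern-free family, and Lemma 9 supplies the step. If there are no such sets, let $A_j=B_j=C_j$ be any variable outside $F_{j-1}$. Each step enlarges $F_j$ and can be found by trying all triples. Simple bodies always have pins.

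*Unordered shapes.* Let $\Delta'$ consist of the constraints whose bodies do not include $\mathcal X$. The greedy schedule for the family of Definition 2, with all scopes equal to $\mathcal Y$, is valid for $(\mathcal X,\Delta')$. Let $\tau$ be any combination given by Lemma 13.

In each of its parity functions, pass to the quotient by a complement of $\sum_{v\in\mathcal X}U_v$. This keeps $\tau(\mathcal X)$ and preserves $\Delta'$. It also gives $\tau(\mathcal Y\mid\mathcal X)=0$, so all of $\Delta$ now holds. In particular, $\mathrm{pb}(\mathcal X,\Delta)=\mathrm{pb}(\mathcal X,\Delta')$.

*Ordered shapes.* Extend the order to $\mathcal Y$ as in Definition 1, and let $X_1\prec\dots\prec X_m$ be the outputs. For $j<m$, take
$$A_j=B_j=C_j=X_j,\qquad\mathcal Y_j=\{v:v\preceq X_j\}.$$
Then $\mathcal X$ has the pin $\{X_j\}$. If a head meets $\mathcal Y_j$, its body $W$ precedes $X_j$ and $X_m$. So $W\subseteq\mathcal Y_j$, and by (G1) the set $W\setminus F_{j-1}=W\setminus\mathcal X$ has at most one element.

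Continue greedily with the family in (G2), using the scope $\{v:v\preceq X_m\}$. In these steps $\mathcal X\setminus F_{j-1}\subseteq\{X_m\}$. A body $W$ whose head meets the scope precedes $X_m$, so it lies in the scope and $W\setminus F_{m-1}=W\setminus\mathcal X$. Hence the schedule is valid.

In both cases, (3) computes $\mathrm{pb}(\mathcal X,\Delta)$ in polynomial time. Each of its feasible values is reached by a combination of $O(n^2)$ parity functions satisfying $\Delta$. Lemma 10 now gives $\mathrm{eb}=\mathrm{pb}$ and the required database. ∎

For queries without projections, the criterion has a particularly short form.

**Corollary 14.** Let $\mathcal B$ be a finite family of composite bodies. The two bounds agree for all instances without projections whose composite bodies lie in $\mathcal B$ if and only if $\mathcal B$ is pattern-free.

*Proof.* The set of all variables takes part in no pattern, so sufficiency follows from Theorem 3(a). If $\mathcal B$ contains a pattern, then $(\{O\},\mathcal B)$ is not good for a fresh variable $O$. Take its instance from Section 3 and add the FD $O\to\mathcal Y\setminus\{O\}$. The polymatroid of Section 3.5 satisfies this FD, so the gap remains. Now $h(\mathcal Y)=h(O)$, and we may declare all variables outputs. ∎

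## 5 Conclusion

We have determined which choices of outputs and composite bodies, with or without a topological order, guarantee that the polymatroid bound is tight. The same criterion separates the shapes where a small linear program computes the bound from those where computing it is as hard as in general. For join queries of a good shape, PANDA [4] is therefore worst-case optimal in data complexity, up to polylogarithmic factors and the time to read the input.

The classification concerns shapes, so a particular instance of a shape that is not good may still be tight. Also, the instances of Section 3 use simple degree constraints with positive values. If only FDs and cardinality constraints are allowed, Theorem 3(a) still applies, but further shapes may be tight, and their classification remains open.
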